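# Near-optimal SQ Lower Bounds for Agnostic Learning of Polytopes and Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of Gaussian surface area $\Gamma$ can be approximated to $L^1$ error $\varepsilon$ by a polynomial of degree $\tilde O(\Gamma^2/\varepsilon^2)$. We prove the converse bound $\Omega(\Gamma^2/\varepsilon^2)$ for *every* convex set of constant measure, once $\varepsilon$ is below an explicit threshold. This gives Statistical Query lower bounds for agnostic learning under Gaussian marginals: $n^{\Omega(\log k/\varepsilon^2)}$ for intersections of $k$ halfspaces when $\varepsilon\lesssim(\log\log k)^{-2}$ and $n$ is large enough, and $2^{\Omega(\sqrt n/\varepsilon^2)}$ for convex sets when $n^{-1/4}\le\varepsilon\lesssim(\log n)^{-2}$. Both match $L^1$ regression up to logarithmic factors in the exponent. For intersections, the best previous exponent was the sum $\tilde\Omega(\log k)+\Omega(1/\varepsilon^2)$. We also prove the multiplicative degree bound on the Boolean hypercube. Our proofs develop the sine-kernel dual witness of Sinen (2026).

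## 1 Introduction

In the agnostic model of Haussler (1992) and Kearns et al. (1994), labels are arbitrary and the learner competes with the best function in a fixed class.

**Definition 1.1** (Agnostic learning under Gaussian marginals). Let $\mathcal C$ be a class of functions $\mathbb R^n\to\{\pm1\}$. An algorithm *learns $\mathcal C$ with excess error $\varepsilon$* if, for every distribution $\mathcal D$ of $(X,Y)\in\mathbb R^n\times\{\pm1\}$ with standard Gaussian $X$-marginal, it outputs with probability at least $2/3$ a hypothesis $h$ satisfying
$$\Pr[h(X)\ne Y]\le\inf_{f\in\mathcal C}\Pr[f(X)\ne Y]+\varepsilon .$$

Write $\gamma$ for the standard Gaussian measure, and set
$$E_d(f):=\inf_{\deg p\le d}\|f-p\|_{L^1(\gamma)},\qquad \deg_\varepsilon(f):=\min\{d: E_d(f)\le\varepsilon\}.$$
If $\deg_\varepsilon(f)\le d$ throughout $\mathcal C$, then $L^1$ polynomial regression learns $\mathcal C$ in time $n^{O(d)}\mathrm{poly}(1/\varepsilon)$ (Kalai et al., 2008).

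**Polytopes and Convex Sets.** We identify a set $K$ with the function $f_K$ that is $-1$ on $K$ and $+1$ elsewhere. Its *Gaussian surface area* is $\Gamma(K):=\lim_{t\downarrow0}\gamma(\{0<\operatorname{dist}(x,K)\le t\})/t$. Improving on Klivans et al. (2008), Pesenti et al. (2026) proved
$$\deg_\varepsilon(K)=O\big(\Gamma(K)^2\log(1/\varepsilon)/\varepsilon^2\big).\tag{U}$$
This gives degree $\tilde O(\log k/\varepsilon^2)$ for intersections of $k$ halfspaces and $\tilde O(\sqrt n/\varepsilon^2)$ for convex sets in $\mathbb R^n$.

The known lower bounds do not multiply the two parameters in this way. For intersections they are $\Omega(1/\varepsilon^2)$, $\tilde\Omega(\sqrt{\log k}/\varepsilon)$ and $\tilde\Omega(\log k)$ (Diakonikolas et al., 2021; Hsu et al., 2022). At $\varepsilon=1/\sqrt{\log k}$, they leave the degree anywhere between roughly $\log k$ and $\log^2k$. We therefore ask:

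> *Is $\Gamma^2/\varepsilon^2$ the true degree of a convex set, or does convexity allow a cheaper approximation?*

**SQ Lower Bounds.** Degree lower bounds imply hardness in the Statistical Query (SQ) model of Kearns (1998).

**Definition 1.2** (STAT oracle). Given $g:\mathbb R^n\times\{\pm1\}\to[-1,1]$, the oracle $\operatorname{STAT}(\tau)$ returns an arbitrary number within $\tau$ of $\mathbb E_{\mathcal D}[g]$. An algorithm that makes $Q$ such queries has *complexity* $Q/\tau^2$.

**Our contribution.** We show that (U) is tight up to its logarithm for each individual convex set of constant measure, once the degree exceeds an explicit threshold. Say that $K$ has *normal width at most $\theta$* if it is an intersection of closed halfspaces whose unit normals form a set $\mathcal A$ with $\mathbb E_{X\sim\gamma}\sup_{a\in\mathcal A}|\langle a,X\rangle|\le\theta$. One can take $\theta=\sqrt{2\log(2k)}$ for $k$ halfspaces, and $\theta=\sqrt n$ for any closed convex set.

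**Theorem 1.3.** *There is an absolute constant $c>0$, and for every $v\in(0,1)$ a constant $C_v$, such that the following holds in every dimension. Let $K$ be a convex set of normal width at most $\theta$ with $\gamma(K)\ge v$. Then*
$$E_d(K)\ge c\,\frac{\Gamma(K)}{\sqrt d}\qquad\text{for all }d\ge\max\big\{C_v\,\theta^2\log^4(2+\theta),\ 1/\Gamma(K)\big\}.$$

Applying this to the random polytopes of Nazarov (2003) gives the following bounds.

**Theorem 1.4.** *There is an absolute constant $c>0$ such that the following holds for sufficiently large $k$ and $n$.*

*(i) Let $\varepsilon\le c/(\log\log k)^2$. Some intersection of $k$ halfspaces in dimension $O(\log^2k)$ has $\deg_\varepsilon=\Omega(\log k/\varepsilon^2)$. If $\log^2k+\log k/\varepsilon^2\le n^{0.9}$, then SQ learning of intersections of $k$ halfspaces in $\mathbb R^n$ with excess error $\varepsilon$ has complexity $n^{\Omega(\log k/\varepsilon^2)}$.*

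*(ii) Let $\varepsilon\le c/\log^2n$. Some convex set in $\mathbb R^n$ has $\deg_\varepsilon=\Omega(\sqrt n/\varepsilon^2)$. If also $\varepsilon\ge n^{-1/4}$, then SQ learning of convex sets with excess error $\varepsilon$ has complexity $2^{\Omega(\sqrt n/\varepsilon^2)}$.*

*(iii) For every $\varepsilon\le c$, the degree bounds in (i) and (ii) hold after division by $(\log\log k)^4$ and $\log^4n$, respectively.*

A separate construction covers the hypercube. There, the upper bound $O(\log k\cdot\log(1/\varepsilon)/\varepsilon^2)$ follows from Kane (2014) and Feldman et al. (2020).

**Theorem 1.5.** *There is an absolute constant $c>0$ such that, for sufficiently large $k$ and $\varepsilon\le c/\log\log k$, some intersection of $k$ halfspaces on $k\lceil\log k/\varepsilon^2\rceil$ Boolean variables has $\deg_\varepsilon=\Omega(\log k/\varepsilon^2)$ under the uniform distribution.*

Some growing factor beyond $\theta^2$ is necessary in Theorem 1.3.

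**Proposition 1.6.** *Let $O_k=(-\infty,t]^k$, where $\Pr[\mathcal N(0,1)>t]=1/k$. There is an absolute constant $C$ such that, for every integer $s\ge1$ and all $k\ge k_0(s)$, we have $E_d(O_k)\le3/(s+1)!$ for $d=\lceil Cs\log k\rceil$.*

The orthant $O_k$ has constant measure, and its normal width and surface area are both $\Theta(\sqrt{\log k})$. Theorem 1.3 with a threshold $O(\theta^2)$ would give error $\Omega(1/\sqrt s)$, which is false for large $s$.

## 2 Related Work

Dachman-Soled et al. (2015) showed that $L^1$ approximate degree characterizes SQ agnostic learning on the hypercube. Diakonikolas et al. (2021) proved the Gaussian analogue. They also obtained the general bound $E_d(f)\gtrsim\mathrm{GNS}_{(\log d/d)^2}(f)/\log d$, where GNS denotes Gaussian noise sensitivity. Its right-hand side is at most of order $\Gamma/d$, whereas Theorem 1.3 gives $\Gamma/\sqrt d$.

Hsu et al. (2022) nearly determined the dependence on $k$ for constant $\varepsilon$. For convex sets, Klivans et al. (2008) proved an information-theoretic lower bound of $2^{\Omega(\sqrt n)}$. The gap in the joint dependence on $\varepsilon$ is recorded in Table 1 of Pesenti et al. (2026).

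Our starting point is the lower bound of Sinen (2026) for smoothed learning of a single Boolean halfspace. That work builds a dual witness by averaging the sine kernels $\sin(\xi\sum_ix_i)$ against a Laguerre weight. The weight removes the low levels, the remaining levels agree in sign with those of majority, and the supremum norm is controlled by the Fourier transform of the weight. Sinen suggests other smoothed problems, including smoothed intersections, as possible applications. We use the construction for the unsmoothed problem and for arbitrary convex sets.

**Other borrowed tools.** Restricting polynomials to random circles follows Kane (2011) and Diakonikolas et al. (2021). Outer functions and products of sinc functions are classical multipliers (Koosis, 1988). Outward translation of facets and the random polytope are due to Nazarov (2003). Semiconvexity of smoothed log-densities is also central in Eldan and Lee (2018). Removing a tiny low-degree part by hypercontractivity follows Dachman-Soled et al. (2015) and Hsu et al. (2022).

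## 3 Preliminaries

**Notation.** Logarithms are natural. The symbols $C$, $c$, $\lesssim$ and $\gtrsim$ refer to absolute constants. We write $\mathcal P_{\le d}$ for the polynomials of degree at most $d$, and $\Pi_d$ for the orthogonal projection onto them. The Gaussian upper tail is $\bar\Phi$. The circle $\mathbb T$ is identified with $[-\pi,\pi]$ and carries Lebesgue measure. For a random vector $Y$, $D(Y)$ is the relative entropy of its law with respect to $\gamma$.

**Duality and hypercontractivity.** By the Hahn–Banach theorem,
$$E_d(f)=\max\{\langle f,\psi\rangle:\ \|\psi\|_\infty\le1,\ \psi\perp\mathcal P_{\le d}\}.\tag{3.1}$$
On both Gaussian space and the hypercube, hypercontractivity gives
$$\|p\|_2\le e^d\|p\|_1\quad(p\in\mathcal P_{\le d}),\qquad\|\Pi_dg\|_2^2\le2^d\|g\|_{3/2}^2\tag{3.2}$$
(O'Donnell, 2014, Chapters 9 and 11). A best approximant $p$ to a Boolean function $f$ has $\|p\|_1\le2$. Hence every bounded $\psi$ satisfies
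$$\|\psi\|_\infty E_d(f)\ge\langle f,\psi\rangle-2e^d\|\Pi_d\psi\|_2 .\tag{3.3}$$

**Polytopes.** Write a polytope as $K=\{F\le0\}$, where $F(x)=\max_{a\in\mathcal A}(\langle a,x\rangle-b_a)$ and $\mathcal A$ is a finite set of unit vectors. Put $\|x\|_{\mathcal A}:=\max_{a\in\mathcal A}|\langle a,x\rangle|$, so that $|F(x)-F(x')|\le\|x-x'\|_{\mathcal A}$.

Outside a null set, which we discard, the maximum has a unique maximizer $a(x)=\nabla F(x)$. Moving along $a(x)$ increases its affine function at least as fast as any other. Thus
$$a(x+ta(x))=a(x),\qquad F(x+ta(x))=F(x)+t\qquad(t\ge0).\tag{3.4}$$
In particular, $x\mapsto x+ta(x)$ is an injective piecewise translation.

## 4 Technical Overview

The witness for a single halfspace oscillates with frequency $\sqrt d$ in the normal direction and has correlation of order $1/\sqrt d$. To obtain $\Gamma/\sqrt d$, we place such an oscillation across a constant fraction of $\partial K$. The difficulty is that the pieces overlap inside $K$, where many normal lines can meet.

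**Technical comparison with Diakonikolas et al. (2021).** On the circle $X\cos\varphi+G\sin\varphi$, with $X$ and $G$ independent Gaussians, a polynomial of degree $d$ becomes a trigonometric polynomial. It can therefore resolve angles of order $1/d$. The circle crosses $\partial K$ at roughly unit normal speed, which leads to the bound $\Gamma/d$. We use the *tilted circle*
$$x_\varphi:=X\cos\varphi+\big(G+R\,a(X)\big)\sin\varphi,\qquad R=\sqrt d.\tag{4.1}$$
The degree is unchanged, but the normal speed is $\sqrt d$. The price is that $x_\varphi$ is no longer Gaussian, so a good approximant may be very large on most of the circle.

### 4.1 Construction of the Sine Witness

**Construction (informal).** As in Sinen's witness, we superpose sine kernels, remove the low frequencies, and align the remaining ones with the sign function. We also need the sum to be small wherever the approximant is large. We therefore replace the Laguerre weight by one whose Fourier transform is a Jackson kernel times an outer function. The modulus of an outer function can be prescribed, and its logarithmic integral bounds the resulting loss of alignment.

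**Lemma 4.1** (informal version of Lemma B.1). *Suppose $\sigma$ jumps from $-1$ to $1$ at $0$, and $q$ is a trigonometric polynomial of degree $d$. If the integral of $\log(1+|\sigma-q|)/\varphi^2$ outside an arc around $0$ is $O(d)$, then the integral of $|\sigma-q|$ over that arc is $\Omega(1/d)$.*

### 4.2 Reduction to an Entropy Bound

Only the logarithm of the error enters Lemma 4.1, so it suffices to control $x_\varphi$ in relative entropy. This step uses convexity.

**Lemma 4.2** (informal version of Lemma B.2). *If $X$ is drawn from a smooth layer of width $1/\kappa$ near $\partial K$, with $\kappa\gtrsim\theta$, then*
$$D(x_\varphi)\le D(X)+O\big(R^2\varphi^2+R\kappa|\varphi|\log(2\pi/|\varphi|)\big).$$

*Proof sketch of Theorem 1.3.* Divide the entropy bound by $\varphi^2$ and integrate outside a short arc. The result is $O(d+\sqrt d\,\kappa\log^2d)$, which is $O(d)$ above the stated threshold. By Lemma 4.1, a constant fraction of the circles then carry error $\Omega(1/d)$ near their crossing points. On these short arcs, the law of $x_\varphi$ is controlled pointwise by $\gamma$. Changing variables multiplies the error by the speed $\sqrt d$ and the area $\Gamma$. ∎

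### 4.3 Proof Sketch of Theorem 1.5

We intersect $k$ threshold functions on disjoint blocks. On each block we average Sinen's kernels, shifted to the threshold, against a weight whose Fourier transform is a product of sinc functions. The resulting witness has $L^1$ norm $O(1/k)$. The $k$ witnesses can then be added, after a cutoff, while keeping the supremum norm bounded.

## 5 Conclusion and Future Directions

Gaussian surface area determines the $L^1$ degree of every convex set of constant measure, up to a factor $\log(1/\varepsilon)$, once $\varepsilon$ is below an explicit threshold. In the ranges of Theorem 1.4, the exponents $\log k/\varepsilon^2$ and $\sqrt n/\varepsilon^2$ are therefore necessary for SQ algorithms.

We do not determine the worst-case dependence on $\varepsilon$ when $(\log\log k)^{-2}\ll\varepsilon\ll1$, where our lower bound loses a factor of up to $(\log\log k)^4$. Proposition 1.6 suggests a concrete question: for fixed $\varepsilon$ and $k\to\infty$, does every intersection of $k$ halfspaces have degree $O(\log k\cdot\log(1/\varepsilon))$? It would also be interesting to find the optimal power of the logarithm in Theorem 1.3, and to improve the base $2$ in Theorem 1.4(ii).

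## Appendix A. Some Facts about Gaussian Space and the Circle

### A.1 Entropy

The facts below are standard (see Bakry et al., 2014). Relative entropy is lower semicontinuous under convergence in law and does not increase under Markov kernels. For $g\ge1$,
$$\mathbb E\log g(Y)\le D(Y)+\log\textstyle\int g\,d\gamma.\tag{A.1}$$

Let $Y_s=\sqrt{1-s^2}\,Z+sG$ for $0<s<1$, where $Z$ has all moments and $G\sim\gamma$ is independent of $Z$. Let $e^U$ be the density of $Y_s$ with respect to $\gamma$. De Bruijn's identity reads
$$-\frac{d}{ds}D(Y_s)=\frac{s}{1-s^2}\,I_s,\qquad I_s:=\mathbb E|\nabla U(Y_s)|^2=\mathbb E\big[\langle Y_s,\nabla U(Y_s)\rangle-\Delta U(Y_s)\big].\tag{A.2}$$
Differentiating the Gaussian mixture gives $\nabla U(y)=y-s^{-1}\mathbb E[G\mid Y_s=y]$ and
$$\nabla^2U(y)=(1-s^{-2})\,\mathrm{Id}+s^{-2}\operatorname{Cov}(G\mid Y_s=y)\succeq-s^{-2}\,\mathrm{Id}.\tag{A.3}$$
In particular, $\nabla U(Y_s)$ and $\nabla^2U(Y_s)$ have all moments. This justifies the integrations by parts below.

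### A.2 Convex Sets

If $\mathbb E_\gamma\|X\|_{\mathcal A}\le\theta$, then Gaussian concentration and the Poincaré inequality give
$$\gamma(\|x\|_{\mathcal A}>\theta+t)\le e^{-t^2/2},\qquad\mathbb E_\gamma\|X\|_{\mathcal A}^2\le\theta^2+1.\tag{A.4}$$
For convex $F$, the function $t\mapsto\gamma(F\le t)$ is log-concave by Prékopa's theorem. For convex sets with nonempty interior, $\Gamma$ equals the Gaussian perimeter, which is lower semicontinuous under $L^1(\gamma)$ convergence.

### A.3 Outer Functions

Let $\Lambda\ge0$ be bounded and measurable on $\mathbb T$, and let
$$\tilde\Lambda(\varphi)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb T}\Lambda(t)\cot\frac{\varphi-t}{2}\,dt$$
be its conjugate function. Then $e^{-\Lambda-i\tilde\Lambda}$ is the boundary value of a bounded analytic function on the disc, so it has no negative frequencies. If $\Lambda$ vanishes on $[-\rho,\rho]$, differentiation under the integral gives
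$$|\tilde\Lambda(\varphi)-\tilde\Lambda(0)|\lesssim|\varphi|\int_{\mathbb T}\frac{\Lambda(t)}{t^2}\,dt\qquad(|\varphi|\le\rho/2).\tag{A.5}$$

## Appendix B. Omitted Proofs

### B.1 Proof of Lemma 4.1

**Lemma B.1.** *There is an absolute constant $c_0>0$ with the following property. Let $q$ be a real trigonometric polynomial of degree at most $d$, and let $N\ge2d$ be a positive multiple of $8$. Let $\sigma:\mathbb T\to[-1,1]$ be measurable with $\sigma(\varphi)=\operatorname{sign}\varphi$ for $\delta<|\varphi|\le\rho$, and let $I\supseteq[-\rho,\rho]$ be an arc. If*
$$\delta\le\frac{c_0}N,\qquad\rho\ge\frac1{c_0N},\qquad\int_{\mathbb T\setminus I}\frac{\log(1+|\sigma-q|)}{\varphi^2}\,d\varphi\le c_0N,$$
*then $\int_I|\sigma-q|\ge1/(2N)$.*

*Proof.* Consider the Jackson kernel
$$J(\varphi):=\Big(\frac{\sin(N\varphi/8)}{(N/4)\sin(\varphi/2)}\Big)^4=\sum_{|j|<N/2}\hat J_je^{ij\varphi}.$$
It is the square of a normalized Fejér kernel, so $\hat J_j\ge0$. Also $0\le J\le\min\{1,C(N\varphi)^{-4}\}$. Since $J(0)=1$ and $J(\pi)=0$, the coefficients of each parity sum to $1/2$. Consequently,
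$$\int_{\mathbb T}\operatorname{sign}(\varphi)\sin(N\varphi)J(\varphi)\,d\varphi=\sum_{N+j\text{ odd}}\frac{4\hat J_j}{N+j}\ge\frac1N.\tag{B.1}$$

Put $\Lambda:=\log(1+|\sigma-q|)\mathbf 1_{\mathbb T\setminus I}$, and define the witness
$$\psi(\varphi):=J(\varphi)\,e^{-\Lambda(\varphi)}\sin\big(N\varphi-\tilde\Lambda(\varphi)+\tilde\Lambda(0)\big).$$
It is the imaginary part of a constant multiple of $Je^{iN\varphi}e^{-\Lambda-i\tilde\Lambda}$. All frequencies of that function exceed $N/2\ge d$, so $\int q\psi=0$. Off $I$ we have $|\sigma-q|e^{-\Lambda}\le1$. Therefore
$$\int\sigma\psi=\int(\sigma-q)\psi\le\int_I|\sigma-q|+\int_{|\varphi|\ge\rho}J\le\int_I|\sigma-q|+\frac{Cc_0^3}{N}.$$

It remains to compare $\sigma\psi$ with the integrand in (B.1).

- On $|\varphi|\le\delta$, they differ by at most $2$. This contributes at most $4c_0/N$.
- On $\delta<|\varphi|\le\rho/2$, they differ by at most $Cc_0N|\varphi|J(\varphi)$, by (A.5). This contributes $O(c_0/N)$.
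- On $|\varphi|>\rho/2$, they differ by at most $2J$. This contributes $O(c_0^3/N)$.

Hence $\int_I|\sigma-q|\ge(1-O(c_0))/N$, which proves the lemma for small $c_0$. ∎

### B.2 Proof of Lemma 4.2

**Lemma B.2.** *Let $F$ and $a(\cdot)$ be as in Section 3. Let $X$ have a bounded Lipschitz density $w$ with respect to $\gamma$, and suppose that*
$$\big(\mathbb E|\nabla\log w(X)|^2\big)^{1/2}+\mathbb E\|X\|_{\mathcal A}\le\kappa.$$
*Let $G\sim\gamma$ be independent of $X$, and define $x_\varphi$ by (4.1). Then, for $0<|\varphi|\le\pi$,*
$$D(x_\varphi)\le D(X)+C\big(R^2\varphi^2+R\kappa|\varphi|\log(2\pi/|\varphi|)\big).$$

*Proof.* For a bounded vector field $b$, the pair $(X,G+b(X))$ has relative entropy $D(X)+\mathbb E|b(X)|^2/2$ with respect to $\gamma\otimes\gamma$. By data processing,
$$D\big(X\cos\varphi+(G+b(X))\sin\varphi\big)\le D(X)+\tfrac12\mathbb E|b(X)|^2.\tag{B.2}$$
This proves the lemma for $|\varphi|\ge\pi/4$. Otherwise, put $\tau:=R\tan|\varphi|\lesssim R|\varphi|$.

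*Outward angles.* Suppose $0<\varphi<\pi/4$. Then $x_\varphi=(X+\tau a(X))\cos\varphi+G\sin\varphi$. By (3.4), the map $x\mapsto x+\tau a(x)$ preserves differential entropy. Hence
$$D(x_\varphi)\le D(X+\tau a(X))=D(X)+\tau\,\mathbb E\langle X,a(X)\rangle+\tau^2/2\le D(X)+\tau\kappa+\tau^2/2.$$

*Inward angles.* Suppose $-\pi/4<\varphi<0$. By lower semicontinuity, we may replace $F$ by a mollification, provided that our bound is uniform. Then $H:=\nabla^2F$ is bounded and positive semidefinite, and $a=\nabla F$ takes values in the convex hull of $\mathcal A$. Integration by parts gives
$$\mathbb E\operatorname{tr}H(X)=\mathbb E\langle X-\nabla\log w(X),a(X)\rangle\le\kappa.\tag{B.3}$$

For $0<s<1$, write $\bar s:=\sqrt{1-s^2}$ and $Y_s:=\bar s(X-\tau a(X))+sG$. The vector $x_\varphi$ has the law of $Y_{s_0}$ with $s_0=|\sin\varphi|$. Let $U$ be as in Appendix A.1, with its derivatives evaluated at $Y_s$. Integrating by parts in $G$ and in $X$ yields
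$$\mathbb E\langle G,\nabla U\rangle=s\,\mathbb E\Delta U,\qquad\mathbb E\langle X,\nabla U\rangle=\mathbb E\langle\nabla\log w,\nabla U\rangle+\bar s\,\mathbb E\operatorname{tr}\big(\nabla^2U\,(\mathrm{Id}-\tau H)\big).$$
When these are substituted into (A.2), the Laplacians cancel:
$$I_s=\bar s\,\mathbb E\langle\nabla\log w-\tau a,\nabla U\rangle-\bar s^2\tau\,\mathbb E\operatorname{tr}(\nabla^2U\,H).$$
Since $H\succeq0$, (A.3) and (B.3) give $-\mathbb E\operatorname{tr}(\nabla^2U\,H)\le\kappa/s^2$. By Cauchy–Schwarz, the first term is at most $\bar s(\kappa+\tau)\sqrt{I_s}\le\frac12\bar s^2(\kappa+\tau)^2+\frac12I_s$. Rearranging and using (A.2) again,
$$-\frac d{ds}D(Y_s)\le s(\kappa+\tau)^2+\frac{2\tau\kappa}s.\tag{B.4}$$

Let $s_1^2:=\tau/(\tau+\kappa)$. For $s\ge s_1$, (B.2) gives $D(Y_s)\le D(X)+\bar s^2\tau^2/(2s^2)\le D(X)+\tau\kappa/2$. If $s_0<s_1$, we also integrate (B.4) from $s_0$ to $s_1$. In both cases,
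$$D(x_\varphi)\le D(X)+\tau\kappa+\tau^2/2+2\tau\kappa\log(1/s_0).\qquad∎$$

### B.3 Proof of Theorem 1.3

By the Lindelöf property, countably many of the defining halfspaces already have intersection $K$. The finite partial intersections have measure at least $v$ and normal width at most $\theta$, and they converge to $K$ in $L^1(\gamma)$. Along this sequence, $E_d$ is continuous and $\Gamma$ is lower semicontinuous. It therefore suffices to treat a polytope $K=\{F\le0\}$ with $\Gamma:=\Gamma(K)\ge1/(2d)$.

Let $B\ge80$ be an absolute constant, to be fixed in Step 3. Set
$$R:=\sqrt d,\qquad T:=\theta+4\sqrt{\log d},\qquad r:=\frac v{BT},\qquad\rho:=\frac rR.$$
Note that $\theta\ge\sqrt{2/\pi}$. Choosing $C_v$ large in terms of $B$ and $v$ therefore ensures that $d$ is large and
$$rR\ge\log^2d.\tag{B.5}$$
By (A.4), $\gamma(\|x\|_{\mathcal A}>T)\le d^{-8}$. No implicit constant below depends on $B$ or $v$.

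**Step 1: a layer near the boundary.** Suppose $\|x\|_{\mathcal A}\le T$ and $0\le t\le1/T$. Then the Gaussian density at $x+ta(x)$ is at least $e^{-3/2}>1/5$ times the density at $x$.

Apply these maps, with $t$ ranging over the multiples of $4r$ in $[0,1/T]$, to the set $\{-4r<F\le0,\ \|x\|_{\mathcal A}\le T\}$. By (3.4), this produces at least $1/(4rT)$ disjoint images. Thus
$$\gamma(-4r<F\le0)\le20rT+d^{-8}\le v/2.$$

Let $V(t):=\gamma(F\le t)$, so that $V(-4r)\ge V(0)/2$. Let $h$ be the right derivative of $\log V$ at $0$, and put $M:=rhV(0)$. The set $\{F\le t\}$ contains the $t$-neighborhood of $K$, so $hV(0)\ge\Gamma$. Hence
$$M\ge r\Gamma\ge d^{-2}.\tag{B.6}$$
Concavity of $\log V$ gives $h\le(\log2)/(4r)$, as well as
$$V(3r)-V(0)\le V(0)(e^{3rh}-1)\le6M,\qquad V(-3r)-V(-4r)\ge V(-4r)\,rh\ge M/2.$$

Define
$$\mathcal G:=\{x+5r\,a(x):\ -4r<F(x)\le-3r,\ \|x\|_{\mathcal A}\le T\}.$$
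Then $\gamma(\mathcal G)\ge(M/2-d^{-8})/5\ge M/11$. Every $x\in\mathcal G$ satisfies $r<F(x)\le2r$ and $\|x\|_{\mathcal A}\le2T$. By (3.4), it also satisfies
$$a(x+ua(x))=a(x),\qquad F(x+ua(x))=F(x)+u\qquad(u\ge-5r).\tag{B.7}$$

Let $X$ have density
$$w:=Z_0^{-1}\sin^2\Big(\frac{\pi F}{3r}\Big)\mathbf 1_{\{0\le F\le3r\}}$$
with respect to $\gamma$. The squared sine is at least $3/4$ on $\mathcal G$, so the normalizing constant satisfies $M/15\le Z_0\le6M$. It follows that
$$w\le15/M,\qquad\Pr[X\in\mathcal G]\ge1/88,\qquad D(X)\le3\log d,$$
and
$$\mathbb E|\nabla\log w(X)|^2\le4\Big(\frac\pi{3r}\Big)^2\frac{6M}{Z_0}\le\Big(\frac{20}r\Big)^2.$$
By (A.4) and Cauchy–Schwarz, $\mathbb E\|X\|_{\mathcal A}\le T+15d^2\cdot Td^{-4}\le2T\le1/r$. So Lemma B.2 applies with $\kappa=21/r$.

**Step 2: the logarithmic integral.** Fix $p\in\mathcal P_{\le d}$ and put $g:=|f_K-p|$. Since $E_d(K)\le1$, we may assume $\|g\|_1\le1$. Let $x_\varphi$ be the tilted circle (4.1), let $I:=[-3\rho,3\rho]$, and set
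$$\mathcal L:=\int_{\mathbb T\setminus I}\frac{\log(1+g(x_\varphi))}{\varphi^2}\,d\varphi .$$
By (B.5), $1/\rho=R/r\le d/\log^2d$. Now (A.1) and Lemma B.2 give
$$\mathbb E\mathcal L\lesssim\frac{\log d}\rho+R^2+\frac Rr\log^2d\lesssim d.$$

The event $\mathcal E:=\{X\in\mathcal G,\ \|G\|_{\mathcal A}\le T\}$ has probability at least $1/100$. By Markov's inequality, there is an absolute constant $C_1$ such that $\mathcal E':=\mathcal E\cap\{\mathcal L\le C_1d\}$ has probability at least $1/200$.

**Step 3: error on each good circle.** Assume $\mathcal E'$, and put $\varphi_0:=-F(X)/R\in[-2\rho,-\rho]$. For $\varphi\in I$,
$$x_\varphi=\big(X+R\sin\varphi\;a(X)\big)+(\cos\varphi-1)X+G\sin\varphi .$$
Using (B.7) for the first term, we get
$$|F(x_\varphi)-R(\varphi-\varphi_0)|\le R|\varphi|^3/6+T\varphi^2+T|\varphi|\le4T\rho .$$
Hence $f_K(x_\varphi)=\operatorname{sign}(\varphi-\varphi_0)$ whenever $\varphi\in I$ and $|\varphi-\varphi_0|>\delta$, where $\delta:=4T\rho/R\le4/(Bd)$.

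We apply Lemma B.1, centered at $\varphi_0$, to $\sigma(\varphi)=f_K(x_\varphi)$ and $q(\varphi)=p(x_\varphi)$. The arc $I$ contains $[\varphi_0-\rho,\varphi_0+\rho]$. Outside $I$, the circular distance from $\varphi$ to $\varphi_0$ is at least $|\varphi|/3$. So the logarithmic integral in that lemma is at most $9C_1d$.

Let $N$ be the least multiple of $8$ above $\max\{2,9C_1/c_0\}\,d$. Then $N\le C_2d$ for an absolute constant $C_2$. Fix $B:=\max\{80,4C_2/c_0\}$, so that $\delta\le c_0/N$. Finally, $\rho N\ge rR\ge1/c_0$ by (B.5). All hypotheses of Lemma B.1 hold, and so
$$\int_Ig(x_\varphi)\,d\varphi\ge\frac1{2C_2d}\qquad\text{on }\mathcal E'.\tag{B.8}$$

**Step 4: returning to the Gaussian measure.** We claim that
$$\mathbb E[\mathbf 1_{\mathcal E}\,g(x_\varphi)]\le\frac{30}M\|g\|_1\qquad(\varphi\in I).\tag{B.9}$$
Since $w\le15/M$, it suffices to prove the bound $2\|g\|_1$ when $(X,G)\sim\gamma\otimes\gamma$. In that case,
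$$Z:=X\cos\varphi+G\sin\varphi,\qquad Z':=-X\sin\varphi+G\cos\varphi$$
are independent standard Gaussians. We have $x_\varphi=Z+u\,a(X)$ with $u=R\sin\varphi$, and $|u|\le3r$. Moreover,
$$x_\varphi\cos\varphi-Z'\sin\varphi=X+u\cos\varphi\;a(X).$$
By (B.7), on $\mathcal E$ the pair $(x_\varphi,Z')$ determines $a(X)$, and therefore $Z$. So for fixed $Z'$, the map $Z\mapsto x_\varphi$ is an injective piecewise translation on $\mathcal E$. The ratio of the Gaussian densities at $Z$ and at $x_\varphi$ is
$$\exp\big(u\langle a(X),Z\rangle+u^2/2\big)\le\exp(9rT+9r^2/2)\le2.$$
Changing variables and integrating over $Z'$ proves (B.9).

Taking expectations in (B.8) and using (B.9), we obtain
$$\frac1{400C_2d}\le6\rho\cdot\frac{30}M\|g\|_1 .$$
By (B.6), $\|g\|_1\gtrsim M/(\rho d)\ge\Gamma R/d=\Gamma/\sqrt d$. ∎

### B.4 Proof of Theorem 1.4

Part (a) of the next lemma is a form of Nazarov's construction. We include its proof because we need the measure and the number of facets along with the surface area.

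**Lemma B.3.** *Let $k$ be large and $m=\lceil4\log^2k\rceil$. In $\mathbb R^m$:*

*(a) some intersection $K$ of $k$ halfspaces has $\gamma(K)\gtrsim1$ and $\Gamma(K)\gtrsim\sqrt{\log k}$;*

*(b) some intersection $K'$ of $k$ halfspaces has $E_d(K')\gtrsim1$ for $d=\lfloor0.1\log k\rfloor$.*

*Proof.* Define $t$ by $\bar\Phi(t)=1/k$, so that $\log k\le t^2\le2\log k\le\sqrt m$. Draw independent standard Gaussians $g_1,\dots,g_k\in\mathbb R^m$, and let $K_s:=\{x:\langle g_j,x\rangle\le s\sqrt m\text{ for all }j\}$. Then
$$\Pr[x\in K_s]=\big(1-\bar\Phi(s\sqrt m/|x|)\big)^k.$$

The shell $\big||x|-\sqrt m\big|\le2$ has measure at least $1/2$. For $x$ in this shell and $s\in[t,t+1/t]$, we have $s\sqrt m/|x|=t+O(1/t)$. By the Mills ratio estimate, $k\bar\Phi(s\sqrt m/|x|)$ is $\Theta(1)$ and drops by a constant factor across this interval. Thus, on the shell,
$$c\le\Pr[x\in K_t]\le1-c,\qquad\Pr[x\in K_{t+1/t}\setminus K_t]\ge c.$$
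Also, $|g_j|/\sqrt m\in[0.99,1.01]$ for all $j$, except with probability $2ke^{-\Omega(m)}=k^{-\omega(1)}$.

(a) Fix an outcome with these norm bounds and with $\gamma(K_{t+1/t})-\gamma(K_t)\ge c/4$. The function $s\mapsto\gamma(K_s)$ is nondecreasing and absolutely continuous. So at some $s$, its value is at least $c/8$ and its derivative is at least $ct/8$. This derivative is the sum of the Gaussian areas of the facets, weighted by $\sqrt m/|g_j|$. It is therefore at most $1.02\,\Gamma(K_s)$.

(b) Let $f:=f_{K_t}$ and $\psi:=f-\mathbb E_gf$. Then $|\psi|\le2$ and $\mathbb E_g\langle f,\psi\rangle=\int\operatorname{Var}_g f(x)\,d\gamma(x)\gtrsim1$. Let $f_j$ be $f$ with the $j$-th constraint removed. The Efron–Stein inequality and (3.2) give
$$\mathbb E_g\|\Pi_d\psi\|_2^2\le\sum_j\mathbb E_g\|\Pi_d(f-f_j)\|_2^2\le4k\,2^d\,\mathbb E\,\bar\Phi\big(t\sqrt m/|g_1|\big)^{4/3}\le2^dk^{-0.3}.$$
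The last step uses $\bar\Phi(t/1.01)=k^{-1/1.01^2+o(1)}$. Since $e^d2^{d/2}k^{-0.15}=o(1)$, averaging (3.3) over $g$ proves the claim. ∎

The next lemma is the hidden-subspace reduction of Diakonikolas et al. (2021), in a form that allows subspaces of linear dimension.

**Lemma B.4.** *Let $f:\mathbb R^m\to\{\pm1\}$ satisfy $E_d(f)\ge4\varepsilon$. Suppose $\mathcal C$ contains $x\mapsto f(Px)$ for every $P\in\mathbb R^{m\times n}$ with orthonormal rows. Then every SQ learner for $\mathcal C$ with excess error $\varepsilon$ satisfies*
$$\frac Q{\tau^2}+\frac1{4\varepsilon^2}\ge\frac2{3\zeta},\qquad\zeta:=\big(7\sqrt{m/n}\big)^d+2e^{-m/2}.$$

*Proof.* Take an optimal $\psi$ in (3.1), and put $\psi_P(x):=\psi(Px)$. Its Hermite expansion gives $|\langle\psi_P,\psi_{P'}\rangle|\le\|P{P'}^{\top}\|_{\rm op}^d$.

Let $P$ and $P'$ be independent and uniformly random. For fixed unit vectors $y,z$, spherical concentration gives $\Pr[|y^\top P{P'}^\top z|>\sqrt{12m/n}]\le2e^{-6m}$. A union bound over two $1/4$-nets, each of size at most $9^m$, shows that $\|P{P'}^\top\|_{\rm op}\le7\sqrt{m/n}$ except with probability $2e^{-m}$.

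So the operator $\mathbb E_P[\psi_P\otimes\psi_P]$ has Hilbert–Schmidt norm at most $\zeta$. Consequently, $\mathbb E_P\langle g,\psi_P\rangle^2\le\zeta$ whenever $\|g\|_2\le1$.

Define $\mathcal D_P$ by $\mathbb E[Y\mid X]=\psi_P(X)$, and let $\mathcal D_0$ have independent uniform labels. Under $\mathcal D_P$, the function $f(Px)$ has error at most $1/2-2\varepsilon$. A successful hypothesis therefore has $\langle h,\psi_P\rangle\ge2\varepsilon$. The means of a query $g$ under $\mathcal D_P$ and $\mathcal D_0$ differ by $\frac12\langle g(\cdot,1)-g(\cdot,-1),\psi_P\rangle$.

Let the oracle return the $\mathcal D_0$-mean whenever that answer is valid, and the true mean otherwise. The run in which all answers are $\mathcal D_0$-means is independent of $P$. By Chebyshev's inequality, some answer in that run is invalid with probability at most $Q\zeta/\tau^2$, and its output is successful with probability at most $\zeta/(4\varepsilon^2)$. These two probabilities must sum to at least $2/3$. ∎

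*Proof of Theorem 1.4.* (i) Apply Theorem 1.3 to the polytope of Lemma B.3(a), with $\theta=\sqrt{2\log(2k)}$. This gives $E_d(K)\gtrsim\sqrt{\log k/d}$ for all $d\ge C\log k\,(\log\log k)^4$. For $\varepsilon\le c/(\log\log k)^2$, we can thus choose $d=\Theta(\log k/\varepsilon^2)$ with $E_d(K)\ge4\varepsilon$.

For the SQ bound, add dummy coordinates and apply Lemma B.4 with $m=\lceil n^{0.95}\rceil$. Since $d\log n\le m$, we have $\zeta=n^{-\Omega(d)}$. The term $1/(4\varepsilon^2)\le n$ is negligible.

(ii) Let $m=\lfloor n/200\rfloor$ and $k=\lfloor e^{\sqrt m/4}\rfloor$. The polytope from (i) fits in $\mathbb R^m$ and has $E_d\ge4\varepsilon$ for some $d=\Theta(\sqrt n/\varepsilon^2)$. If $\varepsilon\ge n^{-1/4}$, then $d=O(n)$, and Lemma B.4 applies with $\zeta\le2^{-d}+2e^{-m/2}=2^{-\Omega(d)}$.

(iii) For the remaining values of $\varepsilon$, the claimed bounds are $O(\log k)$ and $O(\sqrt n)$, respectively. They follow from Lemma B.3(b). ∎

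### B.5 Proof of Theorem 1.5

Put
$$L:=\sqrt{\log k},\qquad b:=\lceil L^2/\varepsilon^2\rceil,\qquad\Delta:=2/\sqrt b,\qquad\lambda:=c_1L/\varepsilon,\qquad d:=\lfloor\lambda^2/100\rfloor.$$
We first choose the absolute constant $c_1$ small, which makes $\lambda\Delta\le2c_1$ small. We then choose the constant $c$ of the theorem small, which makes $L\log\log k/\lambda\le c/c_1$ small.

**One block.** Let $S=b^{-1/2}\sum_{i\le b}x_i$, whose values have spacing $\Delta$. Let $t$ be the smallest midpoint between consecutive values with $\Pr[S>t]\le1/(4k)$. Standard binomial tail bounds give $t=\Theta(L)$.

For $u\in(\mathbb Z+\frac12)\Delta$, write $\pi(u):=\Pr[S=t+u]$, and put $\pi_0:=\pi(\Delta/2)$. The ratio $\pi(u+\Delta)/\pi(u)$ decreases in $u$, and equals $e^{-\Theta(L\Delta)}$ for $|u|\le1$. Summing geometric series and using the minimality of $t$, we obtain an absolute constant $A\ge1$ such that
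$$\pi_0=\Theta(L\Delta/k),\qquad\pi(u)\le2\pi_0e^{AL|u|},\qquad1-ALu\le\pi(u)/\pi_0\le1\ \text{ for }u>0.\tag{B.10}$$

With $\operatorname{sinc}z=\sin(z)/z$, define
$$J(u):=\operatorname{sinc}^4(\lambda u/16),\qquad q(u):=\prod_{j=1}^{\lceil2\log k\rceil}\operatorname{sinc}(eALu/j),\qquad\psi(u):=\sin(\lambda u)J(u)q(u).$$
Each factor of $q$ with $j\le AL|u|$ has modulus at most $1/e$, so
$$|q(u)|\le e^{1-AL|u|}+k^{-2}.\tag{B.11}$$
The functions $J$ and $q$ are Fourier transforms of symmetric probability measures on $[-\lambda/4,\lambda/4]$ and $[-\omega,\omega]$, where $\omega=O(L\log\log k)\le\lambda/4$. Hence $|q(u)-1|\le\omega|u|$, and
$$\psi(u)=\int\sin(\xi u)\,d\nu(\xi)$$
for a probability measure $\nu$ on $[\lambda/2,3\lambda/2]$. In particular, $|\psi|\le1$. We need three further properties of $\psi(S-t)$.

*Low levels.* As in Sinen (2026), expand $e^{i\xi S}=\prod_j\big(\cos(\xi/\sqrt b)+ix_j\sin(\xi/\sqrt b)\big)$. Its Fourier weight on the levels follows the binomial law with parameters $b$ and $\sin^2(\xi/\sqrt b)$, whose mean is at least $\lambda^2/10$. Chernoff's bound and averaging over $\nu$ give
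$$\|\Pi_d\psi(S-t)\|_2\le e^{-\lambda^2/50}.\tag{B.12}$$

*Small mass.* By (B.10) and (B.11),
$$\mathbb E|\psi(S-t)|\le C\pi_0\sum_uJ(u)+k^{-2}\le\frac{C'L}{k\lambda}+k^{-2}\le\frac1{4k}.\tag{B.13}$$

*Correlation.* Let $\xi$ be distributed according to the measure whose transform is $J$. Abel summation and Jensen's inequality give $\int_0^\infty\sin(\lambda u)J(u)\,du=\mathbb E[1/(\lambda+\xi)]\ge1/\lambda$. The integrand has total variation $O(1)$. Comparing the lattice sum with the integral and using (B.10),
$$\sum_{u>0}\pi(u)\psi(u)\ge\pi_0\Big(\frac1{\lambda\Delta}-O(1)-O\Big(\frac{\omega+AL}{\lambda^2\Delta}\Big)\Big)\ge\frac{\pi_0}{2\lambda\Delta}.$$
By (B.12), $|\mathbb E\psi(S-t)|\le e^{-\lambda^2/50}$. This is negligible because $\lambda/L$ is large. Therefore
$$\mathbb E[\operatorname{sign}(S-t)\,\psi(S-t)]\gtrsim\frac L{k\lambda}.\tag{B.14}$$

**Combining the blocks.** Take $k$ independent blocks with sums $S_j$, and put $u_j:=S_j-t$. Let $f=-1$ if every $u_j$ is negative, and $f=1$ otherwise. Define
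$$W_j:=\mathbf 1\Big\{u_i<0\text{ for all }i\ne j,\ \ \sum_{i\ne j}|\psi(u_i)|\le1\Big\},\qquad\Psi:=\frac12\sum_j\psi(u_j)W_j.$$
If some $W_j$ equals $1$, then $\sum_i|\psi(u_i)|\le2$. Hence $|\Psi|\le1$.

The variable $W_j$ does not depend on block $j$. A union bound, (B.13) and Markov's inequality give $\mathbb EW_j\ge1/2$. When $W_j=1$, we have $f=\operatorname{sign}u_j$. So (B.14) and (B.12) yield
$$\langle f,\Psi\rangle\gtrsim L/\lambda,\qquad\|\Pi_d\Psi\|_2\le ke^{-\lambda^2/50}.$$
Since $\lambda/L$ is large, (3.3) gives $E_d(f)\gtrsim L/\lambda=\varepsilon/c_1$, with an implicit constant independent of $c_1$. For small $c_1$, this exceeds $\varepsilon$. ∎

### B.6 Proof of Proposition 1.6

Fix a small $\eta>0$. For a standard Gaussian $x\in\mathbb R$, put $u:=t(x-t)$ and $h(x):=\mathbf 1_{\{u>0\}}$. For large $k$, the Mills ratio estimate bounds the density of $u$ by $2e^{-u}/k$.

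Polynomials are dense in $L^2(e^{-|u|/4}du)$, since this measure has an exponential moment. Choose a polynomial $q$, depending only on $\eta$, within distance $\eta$ of $e^{-3u/4}\mathbf 1_{\{u>0\}}$ in this space. Then $g(x):=e^{3u/4}q(u)$ satisfies
$$k\,\|(g-h)\mathbf 1_{\{u>0\}}\|_1\lesssim\eta,\qquad k\,\|(g-h)\mathbf 1_{\{u<0\}}\|_2^2\lesssim\eta^2.$$

Replace the factor $e^{3tx/4}$ in $g$ by its Taylor polynomial of degree $\lceil C_0t^2\rceil$, where $C_0$ is a large absolute constant. Since $\|x^j\|_4\le(4j)^{j/2}$ and $\|q(u)\|_4\le t^{O_\eta(1)}$, this changes $g$ by $o(1/k)$ in $L^1$. After adjusting the constant term, we obtain for large $k$ a polynomial $P$ of degree at most $C\log k$ with
$$P=h+r_1+r_2,\qquad\mathbb Er_1=\mathbb Er_2=0,\qquad k\|r_1\|_1\lesssim\eta,\qquad k\|r_2\|_2^2\lesssim\eta^2.$$

Let $\mathsf e_\ell(h)$ be the $\ell$-th elementary symmetric polynomial in $h(x_1),\dots,h(x_k)$. Bonferroni's inequalities give
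$$\Big\|\mathbf 1_{O_k}-\sum_{\ell\le s}(-1)^\ell\mathsf e_\ell(h)\Big\|_1\le\mathbb E\,\mathsf e_{s+1}(h)\le\frac1{(s+1)!}.$$

Now expand $\mathsf e_\ell(P)$, and collect the terms with $i$ factors $h$, $j_1$ factors $r_1$ and $j_2$ factors $r_2$. Once the positions of $h$ and $r_1$ are fixed, the products of $r_2$ are mutually orthogonal and independent of those coordinates. So this group of terms has $L^1$ norm at most
$$\frac1{i!}\,(k\|r_1\|_1)^{j_1}\,(k\|r_2\|_2^2)^{j_2/2}.$$
Summing over $i$ and over $(j_1,j_2)\ne(0,0)$ gives $O(\eta)$. Hence $1-2\sum_{\ell\le s}(-1)^\ell\mathsf e_\ell(P)$ has degree at most $Cs\log k$ and lies within $2/(s+1)!+O(\eta)$ of $f_{O_k}$. Choosing $\eta$ small in terms of $s$ completes the proof. ∎
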